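\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{Def}[thm]{Definition}
\newtheorem{Question}{Question}
\newtheorem*{Notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\AGOP}{AGOP}
\DeclareMathOperator{\dv}{div}

\title{The Small Ridge Limit of Kernel Learning:\\ a Unique Vacuum and the Geometry of Singularities}
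\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel learning minimizes the kernel ridge regression loss over the inner product that defines the kernel. The problem is non-convex, and existing results describe the selected inner product mainly through its null space and its order of magnitude. We determine it asymptotically, for Sobolev kernels and ridge $\lambda\to0$, when the regression function has jumps, kinks, or other singularities of a definite order.

Below an energy level independent of $\lambda$, the objective has exactly one critical point, and this point is a non-degenerate global minimum. It diverges at an explicit rate, and its shape converges to an $L_p$ John ellipsoid determined by the singularities. For classification with uniform inputs, the learned transformation minimizes the area of the decision boundary among linear maps of the same determinant. We prove that the learned shape is also the unique minimizer of the asymptotic test error. For jumps and uniform inputs, it is asymptotically proportional to its own average gradient outer product, and the population recursive feature machine finds it at a geometric rate. This relation can fail for kinks.
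\end{abstract}

\section{Introduction}

\subsection{Kernel learning at small ridge}

Let $X$ be a random vector in $V=\R^d$, $d\geq2$, and let $Y$ be a real square integrable response. Given $U\in\End(V)$ and $\Sigma=U^TU$, set
\[
I(f,U,\lambda)=\frac12\E|Y-f(UX)|^2+\frac\lambda2\norm f_\cH^2,\qquad
\cJ(\Sigma;\lambda)=\min_{f\in\cH}I(f,U,\lambda).
\]
We write $F_\Sigma=f\circ U$ for the fitted function. Throughout, $\cH$ is the Sobolev space with
\[
\norm f_\cH^2=c_0\norm{(1-\Delta)^{s/2}f}_{L^2}^2,\qquad s=\gamma+\frac d2,\qquad c_0=\frac{\Gamma(\gamma)}{(4\pi)^{d/2}\Gamma(s)},\qquad\gamma>0 .
\]
Its reproducing kernel is the Mat\'ern kernel $\mathcal K(|x-x'|^2)$. The profile $\mathcal K$ decreases from $1$ to $0$, and depends on $\gamma$ but not on $d$ \cite[Section 4.5]{LR}. The choice $\gamma=1/2$ gives the Laplace kernel $e^{-|x-x'|}$.

The \emph{kernel learning problem} is to minimize $\cJ$ over the cone $Sym^2_{\geq0}$ of positive semi-definite forms, whose interior we denote by $Sym^2_+$. Li and Ruan \cite{LR} call its local minimizers \emph{vacua}. They show that for fixed $\lambda$ the vacua can discard variables and detect scales, and that there can be many of them. They leave open what happens as $\lambda\to0$. This limit is needed for consistent estimation, since $F_\Sigma$ is biased for every fixed $\lambda$.

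Functions in $\cH$ have more than $d/2$ derivatives. A regression function with a jump is therefore never in $\cH$, and one with a kink is not in $\cH$ once $d\geq3$. We shall see that for such functions the small ridge problem can be solved explicitly.

\subsection{Decision boundaries and hidden features}

Here are two special cases of the main result, Theorem \ref{thm:main}.

\begin{eg}\label{eg:class}
(Classification) Let $X$ be uniform on a bounded convex domain $\Omega$, and let $Y=\pm1$ according to whether $X$ lies in a set $E$ of finite perimeter. Suppose that there is no direction along which the label is constant on every line. Take the Laplace kernel.

For small $\lambda$, there is exactly one critical point $\Sigma_\lambda$ below a fixed positive energy level, and
\[
\lambda^{\frac{2d}{d^2+d+1}}\,\Sigma_\lambda\longrightarrow c\,U_*^TU_* .
\]
Here $c>0$ is explicit, and $U_*$ solves
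\[
\text{minimize the area of }U(\partial^*E\cap\Omega)\quad\text{subject to }\det U=1,
\]
where $\partial^*E$ is the reduced boundary. Thus \emph{kernel learning chooses the coordinates in which the decision boundary has least area}.
\end{eg}

\begin{eg}\label{eg:relu}
(Hidden features) Let $X$ have any continuous positive density on a convex body, and let
\[
\E[Y|X]=\sum_{i=1}^da_i\max(w_i\cdot X-b_i,0),\qquad a_i\neq0 .
\]
Suppose that the $w_i$ form a basis, that each hyperplane $w_i\cdot x=b_i$ meets the interior of the body, and that $s>3/2$. There is again a unique critical point of low energy. In the coordinates $Ux$ that it defines, the directions of the $d$ neurons become \emph{mutually orthogonal} as $\lambda\to0$, whatever the angles between the $w_i$ and whatever the correlations in $X$ (see Example \ref{eg:basis}).
\end{eg}

\subsection{Overview of the results}

We address three questions that are left open in \cite[Sections 7.2, 4.2, 1.4]{LR}.

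\begin{Question}
As $\lambda\to0$, do the vacua stay bounded, degenerate, or escape to infinity? Which feature of the data do they record?
\end{Question}

\begin{Question}
What condition on $(X,Y)$ makes the Hessian at a critical point positive definite? When is the vacuum unique?
\end{Question}

\begin{Question}
How is the landscape of $\cJ$ related to the average gradient outer product $\AGOP(\Sigma;\lambda)=\E[\nabla F_\Sigma(X)\otimes\nabla F_\Sigma(X)]$?
\end{Question}

The paper is organized as follows.
\begin{enumerate}
\item Section \ref{sect:sing} attaches to the regression function an \emph{order} $\beta$ and a \emph{singularity measure}. Jumps have order $1/2$ and kinks have order $3/2$ (Proposition \ref{prop:BV}). The directions of the singularities define a measure $\sigma$ on the sphere, and the energy
\[
\cA(S)=\int(\theta^TS^{-1}\theta)^\beta\,d\sigma(\theta)
\]
has a unique minimizer $S_*$ among inner products of determinant one.

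\item Section \ref{sect:asymp} proves a two-term asymptotic formula for $\cJ$ (Theorem \ref{thm:asymp}). The formula is uniform in the size and the eccentricity of $\Sigma$, and it can be differentiated any number of times. Its leading term is geodesically convex on $GL(d)/O(d)$.

\item Section \ref{sect:landscape} answers the first two questions for singular regression functions (Theorem \ref{thm:main}). There is a unique critical point of low energy. It is non-degenerate, it attracts the gradient flow, and it is asymptotic to $t_\lambda S_*$ for an explicit $t_\lambda\to\infty$. On a convex domain the energy threshold is explicit. The vacuum remains unique after any number of Gaussian noise variables are added (Corollary \ref{cor:noise}).

\item Section \ref{sect:agop} answers the third question in the same setting (Theorem \ref{thm:agop}). For $\beta<1$ the AGOP iteration is a contraction, and its limit minimizes an energy of the same form as $\cA$. The two energies agree up to a constant factor for uniform inputs. For $\beta>1$ the AGOP and the vacuum are governed by different features of the data.

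\item Section \ref{sect:stat} shows that $S_*$ is the unique shape minimizing the asymptotic test error of kernel ridge regression with noisy labels (Theorem \ref{thm:risk}), and that empirical kernel learning finds it (Theorem \ref{thm:empirical}).
\end{enumerate}

\subsection{Related work}

Recovery of a predictive subspace by global minimizers goes back to Fukumizu, Bach and Jordan \cite{FBJ}, and was proved without a rank constraint by Chen, Li, Liu and Ruan \cite{CLLR}. Elimination of Gaussian noise at stationary points and along a gradient flow is proved in \cite{RLJ,LR2}. The scale detection theorems of \cite{LR} locate vacua up to multiplicative constants at fixed $\lambda$. These results do not identify the learned inner product on the predictive subspace, and they do not give uniqueness.

Radhakrishnan, Beaglehole, Pandit and Belkin \cite{RBPB} proposed the \emph{neural feature ansatz}, which says that $U^TU$ is proportional to the AGOP, or to a power of it. The associated fixed point iteration is their \emph{recursive feature machine}. For linear models, a variational description is given in \cite{RBD} and the dynamics are analyzed in \cite{CKLR}. For kernels, Zhu, Davis, Drusvyatskiy and Fazel \cite{ZDDF} prove subspace recovery by the AGOP. Boix-Adsera, Mallinar, Simon and Belkin \cite{FACT} compare the ansatz with first order optimality, and give a counterexample for quadratic networks. Kokot, Hemmady, Thiyageswaran and Meila \cite{KHTM} derive a local version of the iteration from an upper bound on the error of kernel smoothing. We know of no earlier theorem identifying the limit of the kernel iteration with a minimizer of $\cJ$.

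Several of our tools come from elsewhere. The minimizer $S_*$ is classical. For $\beta=1/2$ it is Petty's minimal surface area position \cite{Petty}, and in general it is the Lewis position \cite{Lewis}, or the $L_{2\beta}$ John ellipsoid of Lutwak, Yang and Zhang \cite{LYZ}. The limiting AGOP map turns out to be the Lewis weight iteration, whose contraction property is due to Cohen and Peng \cite{CP}. Singularity measures are a variant of the defect measures of Tartar and G\'erard \cite{Tartar,Gerard}, and Proposition \ref{prop:BV} is a form of the jump detection formula of Poliakovsky \cite{Pol}.

For a \emph{fixed} kernel, the dependence of the smoothing length on the design density is familiar from Silverman's equivalent kernel \cite{Silverman}. Kernel regression near a decision boundary is studied in \cite{TSW}, and the role of a scalar Mat\'ern length scale in \cite{SA}. Our subject is the landscape over all matrices $\Sigma$, for which the uniformity and differentiability in Theorem \ref{thm:asymp} are essential.

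\section{Singularities of the regression function}\label{sect:sing}

\begin{Notation}
We identify $V$ with its dual and write $\mathbb S$ for the unit sphere. The Fourier transform is unitary, with phase $e^{-ix\cdot\xi}$, and $a(D)$ is the multiplier with symbol $a(\xi)$. For functions, $\norm\cdot$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(V,dx)$, while $\norm f_\E^2=\E|f(X)|^2$. For a symmetric matrix $G$ we write $G(\xi)=\xi^TG\xi$, and $\norm G$, $|G|$ are its operator and Frobenius norms. Let $\cM=\{S\in Sym^2_+:\det S=1\}$. The \emph{shape} of $\Sigma\in Sym^2_+$ is $[\Sigma]=(\det\Sigma)^{-1/d}\Sigma\in\cM$.
\end{Notation}

\subsection{Singularity measures}

\begin{Def}\label{def:order}
Let $\beta>0$, and let $m$ be a finite measure on $V\times\mathbb S$. Define a measure $\nu$ on $V\times(V\setminus0)$ by
\[
d\nu(x,r\theta)=r^{-2\beta-1}dr\,dm(x,\theta).
\]
A function $F\in L^2(V)$ has \emph{order} $\beta$, with \emph{singularity measure} $m$, if
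\begin{equation}\label{eq:order}
\lim_{h\to0}h^{-2\beta}\int\chi\,|a(hD)F|^2dx=\int\chi(x)|a(\xi)|^2d\nu
\end{equation}
for all bounded continuous $\chi$ and all $a\in C_c^\infty(V\setminus0)$.
\end{Def}

Thus the energy of $F$ at wavelength $h$ is of size $h^{2\beta}$, and $m$ records its position and direction. The following assumptions hold for the rest of the paper.

\begin{itemize}
\item[(A1)] $X$ has a bounded density $p$. The set $\Omega=\{p>0\}$ is open, $\partial\Omega$ is Lebesgue null, and $p$ is continuous on $\Omega$.
\item[(A2)] $\E[Y|X]=F(X)$, where $F\in L^2(V)$ is real and has order $\beta\in(0,s)$, with $m(\partial\Omega\times\mathbb S)=0$.
\item[(A3)] The marginal $\sigma$ of $p(x)^{1-\beta/s}dm(x,\theta)$ on $\mathbb S$ is not concentrated on a hyperplane through the origin.
\end{itemize}
We call the design \emph{regular} if in addition $\Omega$ is bounded and convex, and $p|_\Omega$ extends to a positive continuous function on $\bar\Omega$. We set
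\[
\cJ_0=\frac12\E|Y-F(X)|^2,\qquad N=\int_\Omega F^2dx,\qquad k=\lceil s\rceil,
\]
\[
\kappa=\int_0^\infty\frac{r^{2s-2\beta-1}}{1+r^{2s}}dr=\frac{\pi}{2s\sin(\pi\beta/s)} .
\]

\subsection{Jumps and kinks}

We recall the structure theorem for a function $u$ of bounded variation \cite[Lemma 3.76, Theorem 3.78]{AFP}. At $|\nabla u|$-almost every $y$, the blow-ups $u_{y,h}=u(y+h\,\cdot)$ converge in $L^1_{loc}$. The limit is constant unless $y$ is in the jump set $\mathsf J_u$. In that case it is a step function with normal $n(y)$ and jump $u^+-u^-$. On $\mathsf J_u$ the measure $\nabla u$ equals $(u^+-u^-)\otimes n\,dA$, where $dA$ is $(d-1)$-dimensional Hausdorff measure.

\begin{prop}\label{prop:BV}
Let $j\geq0$ be an integer. Suppose that $F\in L^2(V)$ and $u=\nabla^jF\in BV(V)\cap L^\infty(V)$. Then $F$ has order $j+\frac12$, and
\[
\int g\,dm=\frac1{2\pi}\int_{\mathsf J_u}|u^+-u^-|^2\,\big(g(y,n)+g(y,-n)\big)\,dA(y).
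\]
\end{prop}

\begin{proof}
Let $\psi$ be the tensor valued Schwartz function with
\[
\int\psi(z)e^{-iz\cdot\xi}dz=a(\xi)|\xi|^{-2j-2}(-i\xi)^{\otimes(j+1)},
\]
and put $\psi_h=h^{-d}\psi(\cdot/h)$. With all indices contracted,
\[
a(hD)F=h^{j+1}\psi_h*\nabla u=h^j(\dv\psi)_h*u .
\]
We use each expression for one factor of $|a(hD)F|^2$. Fubini's theorem gives
\[
h^{-2j-1}\int\chi|a(hD)F|^2dx=\int B_h(y)\cdot d\nabla u(y),
\]
where
\[
B_h(y)=\int\chi(y+hz)\,\overline{(\dv\psi*u_{y,h})(z)}\,\psi(z)\,dz .
\]
As $u$ is bounded, $B_h$ is uniformly bounded and converges wherever the blow-ups converge. If the blow-up limit is constant then $B_h(y)\to0$, because $\int\dv\psi=0$.

Let $y$ be a jump point, with blow-up limit $u_y$. The tensor $\nabla u_y$ is a distributional limit of symmetric tensors. Hence $(u^+-u^-)\otimes n=c\,n^{\otimes(j+1)}$ with $|c|=|u^+-u^-|$, and
\[
(\dv\psi*u_y)(z)=c\,\Theta(z\cdot n),\qquad\Theta(t)=\int_{z\cdot n=t}\psi\cdot n^{\otimes(j+1)}dA .
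\]
By Plancherel's theorem in one variable,
\[
B_h(y)\cdot c\,n^{\otimes(j+1)}\to\chi(y)|c|^2\int_\R|\Theta|^2dt=\frac{\chi(y)|c|^2}{2\pi}\int_\R\frac{|a(rn)|^2}{|r|^{2j+2}}dr .
\]
Dominated convergence gives (\ref{eq:order}).
\end{proof}

A bounded function of bounded variation on a bounded Lipschitz domain has a compactly supported extension whose derivative does not charge the boundary \cite[Proposition 3.21]{AFP}, and the extension can be truncated to remain bounded. So (A2) holds with $\beta=1/2$ for every such regression function. In Example \ref{eg:class}, (A3) fails exactly when $\partial_vF=0$ in $\Omega$ for some $v\neq0$. Example \ref{eg:relu} is covered by $j=1$, after multiplying $F$ by a smooth cutoff equal to one near $\bar\Omega$. Unbounded designs are also allowed. For instance, (A1)--(A3) hold when $X$ is a non-degenerate Gaussian and $F$ is the indicator of a set of finite perimeter and finite positive volume.

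\subsection{A symbol calculus}

Taking $\chi=1$ in (\ref{eq:order}) and summing over dyadic annuli gives, for all $R>0$ and $l>\beta$,
\begin{equation}\label{eq:tails}
\int_{|\xi|>R}|\hat F|^2\leq CR^{-2\beta},\qquad\int_{|\xi|<R}|\xi|^{2l}|\hat F|^2\leq C_lR^{2l-2\beta}.
\end{equation}
Fix a smooth radial non-increasing cutoff $\phi$, equal to one on $|\xi|\leq1$ and to zero on $|\xi|\geq2$. For $0<\delta<1$ put $\psi_\delta(\xi)=\phi(\delta\xi)-\phi(\xi/\delta)$.

Let $\cB$ be the space of finite sums $b(x,\xi)=\sum\chi_j(x)a_j(\xi)$, where $a_j\in C_c(V\setminus0)$ and each $\chi_j$ is either constant or in $C_c^\infty(V)$. Let $\cB_\Omega$ be the subspace with all $\chi_j\in C_c^\infty(\Omega)$. We write
\[
b^h=h^{-\beta}\sum\chi_j\,a_j(hD)F .
\]
By (\ref{eq:tails}), $b^h$ is bounded in $L^2$.

\begin{lem}\label{lem:calc}
Let $b,c\in\cB$. The following hold along any sequence $h\to0$.
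\begin{enumerate}
\item If $w$ is bounded, measurable and continuous outside $\partial\Omega$, then $\int w\,b^h\overline{c^h}dx\to\int w\,b\bar c\,d\nu$.
\item Let $q_h$ be continuous functions with a common polynomial bound, converging locally uniformly to $q$. Then $\norm{q_h(hD)b^h-(qb)^h}\to0$.
\item If the functions $|\hat g_h|$ are dominated by a fixed $L^2$ function, then $\langle b^h,g_h\rangle\to0$.
\item If $q_h\to q$ are real homogeneous polynomials of degree $l>\beta$, then $h^{-\beta}\langle q_h(hD)b^h,F\rangle\to\int qb\,d\nu$.
\end{enumerate}
\end{lem}

\begin{proof}
By (\ref{eq:tails}) and uniform approximation, (\ref{eq:order}) extends to $a\in C_c(V\setminus0)$. It says that $h^{-2\beta}|a(hD)F|^2dx$ converges weakly to a measure which does not charge $\partial\Omega$. The portmanteau theorem and polarization give item 1.

For item 2 it suffices to take $b=\chi a$ with $\chi\in C_c^\infty$, since the case of constant $\chi$ is immediate. Put $v=h^{-\beta}a(hD)F$. The Fourier transform of the difference is
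\[
(2\pi)^{-d/2}\int\hat\chi(\eta)\big(q_h(h\xi)-q(h\xi-h\eta)\big)\hat v(\xi-\eta)\,d\eta .
\]
By Minkowski's inequality its norm is at most
\[
C\norm v\int|\hat\chi(\eta)|\sup_{\zeta\in\operatorname{supp}a}|q_h(\zeta+h\eta)-q(\zeta)|\,d\eta,
\]
which tends to zero by dominated convergence.

For small $\delta$ we have $\psi_\delta b=b$, so $b^h=\psi_\delta(hD)b^h+o(1)$ by item 2. Since $\norm{\psi_\delta(hD)g_h}\to0$, item 3 follows.

For item 4, write $F=\phi(hD/\delta)F+\psi_\delta(hD)F+(1-\phi(\delta hD))F$. Moving $q_h(hD)$ onto the first piece and using (\ref{eq:tails}), we see that this piece contributes $O(\delta^{l-\beta})$. The third piece contributes $O(\delta^\beta)$, because $q_h(hD)b^h$ is bounded in $L^2$. For small $\delta$, the contribution of the middle piece tends to $\int qb\,d\nu$ by items 1 and 2. Now let $\delta\to0$.
\end{proof}

Let $\cP$ be the set of $g\in L^2(p\,dx)$ such that $\partial_v^kg=0$ in $\Omega$, in the sense of distributions, for some unit vector $v$. These are the predictors which are locally polynomial of degree less than $s$ in at least one direction. Our energy threshold is
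\[
\epsilon_*=\frac12\inf_{g\in\cP}\norm{F-g}_\E^2 .
\]

\begin{lem}\label{lem:eps}
(Essential dependence) We have $\epsilon_*>0$. In particular $N>0$.
\end{lem}

\begin{proof}
The set $\cP$ is closed, by compactness of the sphere. So it suffices to show that $F\notin\cP$. If $\partial_v^kF=0$ in $\Omega$, then Lemma \ref{lem:calc}(4) gives $\int(v\cdot\xi)^kb\,d\nu=0$ for all $b\in\cB_\Omega$. Take $b=\chi(x)(v\cdot\xi)^ka(\xi)$ with $\chi,a\geq0$. We find that $v\cdot\theta=0$ for $\sigma$-almost every $\theta$, contrary to (A3).
\end{proof}

\subsection{The optimal shape}

We give $Sym^2_+$ its $GL(d)$-invariant Riemannian metric. The geodesics through $S$ are $S_t=S^{1/2}e^{tH}S^{1/2}$, with $H$ symmetric and speed $|H|$. Any two points are joined by such a curve, and $\cM$ is totally geodesic. Define
\[
\cA(S)=\int S^{-1}(\theta)^\beta\,d\sigma(\theta).
\]
The next lemma is classical \cite{Petty,Lewis,LYZ}. We include the proof because we need the second variation.

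\begin{lem}\label{lem:lewis}
The function $\log\cA$ is geodesically convex. The restriction $\cA|_\cM$ is proper and has a unique critical point $S_*$, which is its minimizer and is characterized by
\begin{equation}\label{eq:lewis}
S_*=\Big[\int S_*^{-1}(\theta)^{\beta-1}\,\theta\otimes\theta\,d\sigma\Big].
\end{equation}
Along a geodesic of $\cM$ through $S_*$,
\begin{equation}\label{eq:hess}
\min(1,\beta)\,|H|^2\leq\frac{d}{\beta\cA(S_*)}\,\partial_t^2\cA(S_t)\big|_{t=0}\leq\max(1,\beta)\,|H|^2 .
\end{equation}
\end{lem}

\begin{proof}
By (A3), $\int|v\cdot\theta|^{2\beta}d\sigma$ has a positive minimum over unit vectors $v$. So $\cA(S)\geq c\norm{S^{-1}}^\beta$, which gives properness on $\cM$.

Put $\eta=S^{-1/2}\theta$ and $e=\eta/|\eta|$. The integrand of $\cA(S_t)$ is $|\eta|^{2\beta}(e^T\exp(-tH)e)^\beta$. It is log-convex in $t$, and hence so is its integral. At $t=0$,
\[
\partial_t\cA=-\beta\int|\eta|^{2\beta}H(e)\,d\sigma,\qquad
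\partial_t^2\cA=\beta\int|\eta|^{2\beta}\big(|He|^2+(\beta-1)H(e)^2\big)d\sigma .
\]
Since $0\leq H(e)^2\leq|He|^2$, the second derivative is positive for $H\neq0$, by (A3). So the critical point on $\cM$ is unique. The first derivative vanishes for all traceless $H$ exactly when $\int|\eta|^{2\beta}e\otimes e\,d\sigma=d^{-1}\cA(S)I$. This is (\ref{eq:lewis}). Inserting it in the second derivative gives (\ref{eq:hess}).
\end{proof}

If $\det U=1$, then $U$ multiplies an area element with normal $n$ by $S^{-1}(n)^{1/2}$, where $S=U^TU$. This identifies $\cA$ with the area in Example \ref{eg:class}, up to a constant factor.

\begin{eg}\label{eg:basis}
Suppose that $\sigma$ gives mass $c_i>0$ to $\{\pm w_i\}$, for a basis of unit vectors $w_1,\ldots,w_d$, and has no other mass. Substitution in (\ref{eq:lewis}) shows that
\[
S_*=\Big[\sum_ic_i^{1/\beta}\,w_i\otimes w_i\Big].
\]
Hence $w_i^TS_*^{-1}w_j=0$ for $i\neq j$. Since $w_i\cdot x=(U^{-T}w_i)\cdot Ux$, this is the orthogonality asserted in Example \ref{eg:relu}.
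\end{eg}

\section{Small ridge asymptotics}\label{sect:asymp}

\subsection{A change of parameters}

For $\Sigma\in Sym^2_+$ and $\lambda>0$, put
\begin{equation}\label{eq:param}
\tau=(c_0\lambda\sqrt{\det\Sigma})^{1/s},\qquad G=\tau\Sigma^{-1},\qquad\text{so that}\quad\tau^\gamma\sqrt{\det G}=c_0\lambda .
\end{equation}
The map $(\Sigma,\lambda)\mapsto(\tau,G)$ is a diffeomorphism onto $\R_+\times Sym^2_+$. Let $P$ denote both the symbol $(\tau+G(\xi))^s$ and its multiplier. A linear change of variables gives
\begin{equation}\label{eq:E}
\cJ(\Sigma;\lambda)=\cJ_0+\frac12\cE(\tau,G),\qquad\cE(\tau,G)=\inf_{f\in H^s(V)}\norm{F-f}_\E^2+\norm{P^{1/2}f}^2 .
\end{equation}
Kernel learning is thus the minimization of a single function $\cE$ on the hypersurfaces $\tau^\gamma\sqrt{\det G}=c_0\lambda$.

The minimizer in (\ref{eq:E}) is $f=F_\Sigma$. It is real, and allowing complex competitors does not change it. We write $\Pi=\norm{P^{1/2}f}^2$ for its penalty, so that $\Pi\leq\cE\leq\norm F_\E^2$. In terms of the inner product
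\[
(g_1,g_2)_*=\int p\,g_1\bar g_2\,dx+\int P\,\hat g_1\overline{\hat g_2}\,d\xi,
\]
the Euler-Lagrange equation and the minimum value are
\begin{equation}\label{eq:EL}
(f,g)_*=\int pF\bar g\,dx\quad(g\in H^s),\qquad\cE=\int pF(F-f)\,dx .
\end{equation}
The energy of any competitor $g$ in (\ref{eq:E}) equals $\cE+\norm{g-f}_*^2$.

\begin{thm}\label{thm:asymp}
(Uniform asymptotic formula) Let
\[
M(\tau,G)=N\tau^s+\kappa\int G(\theta)^\beta d\sigma .
\]
Suppose that $\tau+\norm G\to0$, with $\tau>0$ and $G\in Sym^2_+$ otherwise arbitrary. Then $\cE/M\to1$. Moreover, every derivative at $(z,Z)=(0,0)$ of
\[
(z,Z)\longmapsto\log\frac\cE M\big((1+z)\tau,\ G^{1/2}(I+Z)G^{1/2}\big)
\]
tends to zero. Here $z$ is a scalar and $Z$ is a symmetric matrix.
\end{thm}

The first term of $M$ is the cost of shrinking $F$ towards zero, and the second is the cost of smoothing its singularities.

It suffices to prove the theorem along subsequences. We may therefore assume that
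\begin{equation}\label{eq:seq}
\tau\to0,\qquad G=h^2G_h,\qquad h\to0,\qquad G_h\to G_0\neq0 .
\end{equation}
The limit $G_0$ may be degenerate, and no relation between $\tau$ and $h$ is assumed. Put $Q(\xi)=G_0(\xi)^s$ and $\varrho^2=\tau^s+h^{2\beta}$. By (A3) and Lemma \ref{lem:eps}, $M$ is comparable to $\varrho^2$. Integration in $r$ gives
\begin{equation}\label{eq:Mnu}
M=N\tau^s+h^{2\beta}\int\frac{pQ}{p+Q}\,d\nu+o(\varrho^2),
\end{equation}
where fractions with $p$ in the numerator are read as zero when $p=0$.

\subsection{Upper bound}

Fix $0<\delta<1$. Choose $g\in C_c^\infty(V)$ with $\norm{F-g}\leq\delta$. As $\partial\Omega$ is null, we can cut off $g$ outside $\bar\Omega$ to obtain $F_0\in C_c^\infty(V)$ with $F_0=g$ on $\Omega$ and $\norm{F_0}\leq\sqrt N+2\delta$. By density of tensor products, there is $b\in\cB$ with
\begin{equation}\label{eq:b}
\int(1+|\xi|^{2s})\Big|b-\frac{\psi_\delta\,p}{p+Q}\Big|^2d\nu\leq\delta^2 .
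\end{equation}
Our test function is
\begin{equation}\label{eq:test}
f^\delta=F_0+\phi(hD/\delta)(F-g)+h^\beta b^h .
\end{equation}

\begin{lem}\label{lem:upper}
The energy of $f^\delta$ is at most $M+(\omega(\delta)+o(1))\varrho^2$, where $\omega(\delta)\to0$ as $\delta\to0$.
\end{lem}

\begin{proof}
The constants $C$ below do not depend on $\delta$. On $\Omega$,
\[
F-f^\delta=h^\beta(\psi_\delta-b)^h+(1-\phi(\delta hD))F-(1-\phi(hD/\delta))g .
\]
By (\ref{eq:tails}) and the smoothness of $g$, the last two terms have norm at most $C\delta^\beta h^\beta+o(h^\beta)$.

Next we apply $P^{1/2}$ to the three terms of (\ref{eq:test}). For every $\eta>0$ we have $0\leq P^{1/2}-\tau^{s/2}\leq\eta\tau^{s/2}+C_\eta h^s|\xi|^s$. Since $s>\beta$,
\[
\norm{P^{1/2}F_0-\tau^{s/2}F_0}=o(\varrho).
\]
By (\ref{eq:tails}),
\[
\norm{P^{1/2}\phi(hD/\delta)(F-g)}\leq C\delta\tau^{s/2}+C\delta^{s-\beta}h^\beta+o(h^\beta).
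\]
By Lemma \ref{lem:calc}(2), $P^{1/2}b^h=(Q^{1/2}b)^h+o(1)$. This function is asymptotically orthogonal to $F_0$, by Lemma \ref{lem:calc}(3).

Using Lemma \ref{lem:calc}(1), we conclude that the square root of the energy is at most
\[
\Big(\tau^s\norm{F_0}^2+h^{2\beta}\int\big(p|\psi_\delta-b|^2+Q|b|^2\big)d\nu\Big)^{1/2}+\big(C\delta^{\min(1,\beta,s-\beta)}+o(1)\big)\varrho .
\]
By (\ref{eq:b}), replacing $b$ with $\psi_\delta p/(p+Q)$ changes this expression by at most $C\delta\varrho$. The integrand then becomes $\psi_\delta^2pQ/(p+Q)$. Since $0\leq\psi_\delta\leq1$, the lemma follows from (\ref{eq:Mnu}).
\end{proof}

\subsection{Lower bound}

\begin{lem}\label{lem:lower}
We have $\cE\geq M-o(\varrho^2)$.
\end{lem}

\begin{proof}
We use duality. Let $r\in C_c^\infty(\Omega)$. Writing $\langle r,F\rangle=\langle r,F-f\rangle+\langle r,f\rangle$ and applying Cauchy-Schwarz to each term, we get
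\begin{equation}\label{eq:dual}
\cE\geq2\operatorname{Re}\langle r,F\rangle-\int_\Omega\frac{|r|^2}p\,dx-\norm{P^{-1/2}r}^2 .
\end{equation}
For real $g\in C_c^\infty(\Omega)$ and real $b\in\cB_\Omega$, take
\[
r=\tau^sg+h^\beta G(D)^kb^h .
\]
The differential operator $G(D)^k$ preserves supports. It also cancels the singularity of $P^{-1/2}$ when $\tau$ and some eigenvalues of $G_h$ tend to zero. Indeed, the symbols $G_h^k(\tau+G_h)^{-s/2}$ are bounded by $C|\xi|^{2k-s}$, and converge locally uniformly to $G_0^{k-s/2}$. By Lemma \ref{lem:calc}(2),
\[
P^{-1/2}r=\tau^{s/2}g_h+h^\beta(G_0^{k-s/2}b)^h+o(h^\beta),\qquad|\hat g_h|\leq|\hat g| .
\]
We evaluate the three terms of (\ref{eq:dual}) by Lemma \ref{lem:calc}. In the middle term, $g$ contributes only $O(\tau^{2s}+\tau^sh^\beta)=o(\varrho^2)$. The result is
\[
\cE\geq\tau^s\big(2\langle g,F\rangle-\norm g^2\big)+h^{2\beta}\int\Big(2G_0^kb-\frac{G_0^{2k}b^2}{p}-G_0^{2k-s}b^2\Big)d\nu-o(\varrho^2).
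\]
The supremum of the first bracket over $g$ is $N$. On $\Omega\times\{G_0>0\}$, the second integrand has maximum $pQ/(p+Q)$, attained at $b_*=G_0^{-k}pQ/(p+Q)$. Let $K$ be a compact subset of this open set. We can approximate $b_*1_K$ in $L^2(\nu)$ by real elements of $\cB_\Omega$ supported in a fixed compact subset of $\Omega\times(V\setminus0)$. Letting $K$ increase, we see that the supremum of the integral over $b$ is $\int pQ/(p+Q)\,d\nu$. Now apply (\ref{eq:Mnu}).
\end{proof}

The two lemmas prove that $\cE/M\to1$.

\subsection{Higher variations}

To differentiate this formula we make the parameters complex. Choose $\rho_0\in(0,1)$, depending only on $s$, such that $|(1+w)^s-1|\leq\frac12$ for all complex $w$ with $|w|\leq\rho_0$. Let $\mathbb D$ be the set of complex pairs $(z,Z)$ with $Z=Z^T$ and $|z|,\norm Z<\rho_0$.

\begin{lem}\label{lem:holo}
(Holomorphic extension) Fix any $\tau>0$ and $G\in Sym^2_+$. The minimizer and the minimum of (\ref{eq:E}) at the parameters $((1+z)\tau,G^{1/2}(I+Z)G^{1/2})$ extend to holomorphic functions $f_{z,Z}$ and $\cE_{z,Z}$ on $\mathbb D$, with
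\[
\norm{f_{z,Z}-f}_*^2\leq\Pi,\qquad|\cE_{z,Z}-\cE|\leq\Pi .
\]
The first variation of $\cE$ is $\dot\cE=\int\dot P\,|\hat f|^2d\xi$.
\end{lem}

\begin{proof}
The new symbol is $P_{z,Z}=(1+w)^sP$, where
\[
w=\frac{z\tau+Z(G^{1/2}\xi)}{\tau+G(\xi)},\qquad|w|\leq\rho_0 .
\]
Define an operator $W$, holomorphic in $(z,Z)$, by $(Wg_1,g_2)_*=\int(P_{z,Z}-P)\hat g_1\overline{\hat g_2}\,d\xi$. Then
\[
|(Wg_1,g_2)_*|\leq\tfrac12\norm{P^{1/2}g_1}\,\norm{P^{1/2}g_2},
\]
so $W$ has operator norm at most $\frac12$. Set $f_{z,Z}=(I+W)^{-1}f$ and $\cE_{z,Z}=\int pF(F-f_{z,Z})dx$. By (\ref{eq:EL}), these are the minimizer and the minimum when $(z,Z)$ is real. We have
\[
\norm{f_{z,Z}-f}_*\leq2\norm{Wf}_*\leq\sqrt\Pi,
\]
and hence $\norm{P^{1/2}f_{z,Z}}\leq2\sqrt\Pi$. Using (\ref{eq:EL}) again,
\[
\cE_{z,Z}-\cE=(f-f_{z,Z},f)_*=(Wf_{z,Z},f)_* .
\]
This gives the second bound and the first variation formula.
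\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:asymp}]
The explicit function $M$ also has a holomorphic extension $M_{z,Z}$ to $\mathbb D$, with $|M_{z,Z}-M|\leq C(|z|+\norm Z)M$. Along the sequence, the functions $(\cE_{z,Z}-M_{z,Z})/M$ are thus holomorphic and uniformly bounded on the fixed domain $\mathbb D$. They tend to zero at every real point, by Lemmas \ref{lem:upper} and \ref{lem:lower}. By Montel's theorem and the identity theorem, they tend to zero locally uniformly on $\mathbb D$. On a fixed smaller ball we have $|M_{z,Z}|\geq M/2$, so $\log(\cE_{z,Z}/M_{z,Z})\to0$ uniformly there. Cauchy's estimates finish the proof.
\end{proof}

\section{Landscape of vacua: uniqueness}\label{sect:landscape}

Define the scales
\[
t_\lambda=\Big(\frac{2\beta\gamma\kappa\,\cA(S_*)}{sdN}\Big)^{\frac{2s}{sd+2\beta\gamma}}(c_0\lambda)^{-\frac{2(s-\beta)}{sd+2\beta\gamma}},\qquad\mu_\lambda=c_0\lambda\,t_\lambda^{d/2}.
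\]
As $\lambda\to0$ we have $t_\lambda\to\infty$, while $\mu_\lambda$ is a constant multiple of $\lambda^\alpha$, where $\alpha=2\beta s/(sd+2\beta\gamma)$.

\begin{thm}\label{thm:main}
(Unique vacuum) Assume (A1)--(A3). There is $\epsilon\in(0,\epsilon_*)$ such that the following hold for all sufficiently small $\lambda$. If the design is regular, every $\epsilon\in(0,\epsilon_*)$ has this property.
\begin{enumerate}
\item The set $\cU_\lambda=\{\Sigma\in Sym^2_{\geq0}:\cJ(\Sigma;\lambda)\leq\cJ_0+\epsilon\}$ is a compact subset of $Sym^2_+$. It contains exactly one critical point $\Sigma_\lambda$ of $\cJ(\cdot\,;\lambda)$. This point is the global minimizer, and its Hessian is positive definite.
\item As $\lambda\to0$,
\[
t_\lambda^{-1}\Sigma_\lambda\to S_*,\qquad\cJ(\Sigma_\lambda;\lambda)-\cJ_0\sim\frac N2\Big(1+\frac{sd}{2\beta\gamma}\Big)\mu_\lambda .
\]
\item For any smooth Riemannian metric on $Sym^2_+$, the downward gradient flow converges exponentially to $\Sigma_\lambda$ from every point of $\cU_\lambda$. Each fixed compact subset of $Sym^2_+$ lies in $\cU_\lambda$ once $\lambda$ is small enough.
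\end{enumerate}
\end{thm}

We first show that the relevant critical points lie in the region where Theorem \ref{thm:asymp} applies. We then use the geodesic convexity of $\log M$.

\subsection{A priori bounds}

\begin{lem}\label{lem:apriori}
\begin{enumerate}
\item For each $\epsilon<\epsilon_*$, the quantity $\tau+\norm G$ is bounded on $\{\cE\leq2\epsilon\}$.
\item If $\tau+\norm G$ is bounded along a sequence and $\Pi\to0$, then $\tau+\norm G\to0$.
\end{enumerate}
In particular, $\cE\to0$ implies $\tau+\norm G\to0$.
\end{lem}

\begin{proof}
Consider a sequence with $\Pi=o((\tau+\norm G)^s)$. The minimizers $f$ are bounded in $L^2(p\,dx)$, so we may assume that they converge weakly to some $f_\infty$. We claim that $f_\infty\in\cP$.

Let $v$ be a top unit eigenvector of $G$. We may assume that $v\to v_\infty$. Since
\[
P\geq\max\big(\tau^s,\ \norm G^s|v\cdot\xi|^{2s}\big),
\]
along a subsequence either $\norm f\to0$ or $\norm{|v\cdot D|^sf}\to0$. In the first case $f_\infty=0$. In the second case, for $\varphi\in C_c^\infty(\Omega)$,
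\[
|\langle f,\partial_v^k\varphi\rangle|\leq\norm{|v\cdot D|^sf}\,\norm{|D|^{k-s}\varphi}\to0,
\]
so $\partial_{v_\infty}^kf_\infty=0$. This proves the claim.

If $\tau+\norm G\to\infty$, the claim applies because $\Pi\leq\norm F_\E^2$. Weak lower semicontinuity gives $\liminf\cE\geq2\epsilon_*$, which proves item 1.

If item 2 fails, the claim applies to a subsequence on which $\tau+\norm G$ is bounded away from zero. But (\ref{eq:EL}) gives
\[
\Big|\int p(F-f)\bar\varphi\,dx\Big|\leq\sqrt\Pi\,\norm{P^{1/2}\varphi}\to0 .
\]
Hence $F=f_\infty\in\cP$, contrary to Lemma \ref{lem:eps}.
\end{proof}

\subsection{Equipartition of the penalty}

This subsection is needed only for the explicit threshold $\epsilon_*$. Diagonalize $G(\xi)=\sum g_i\xi_i^2$ with $g_1\leq\ldots\leq g_d$. The penalty splits as $\Pi=\sum_0^d\Pi_i$, where
\[
\Pi_0=\int\tau\,(\tau+G(\xi))^{s-1}|\hat f|^2d\xi,\qquad\Pi_i=\int g_i\xi_i^2\,(\tau+G(\xi))^{s-1}|\hat f|^2d\xi .
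\]

\begin{lem}\label{lem:equi}
(Equipartition) At a critical point of $\cJ(\cdot\,;\lambda)$ in $Sym^2_+$, we have $\Pi_0=\frac\gamma s\Pi$ and $\Pi_i=\frac1{2s}\Pi$ for $1\leq i\leq d$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:holo}, $\tau\partial_\tau\cE=s\Pi_0$ and $g_i\partial_{g_i}\cE=s\Pi_i$. The constraint (\ref{eq:param}) fixes $\gamma\log\tau+\frac12\sum\log g_i$. So $(\Pi_0,\ldots,\Pi_d)$ is proportional to $(\gamma,\frac12,\ldots,\frac12)$, whose entries sum to $s$.
\end{proof}

\begin{lem}\label{lem:cont}
For a regular design, the infimum $\cE$ in (\ref{eq:E}) is continuous on the closed cone $\tau\geq0$, $G\geq0$.
\end{lem}

\begin{proof}
It is upper semicontinuous, being an infimum of continuous functions. For lower semicontinuity, let $(\tau_n,G_n)\to(\tau,G)$. Pass to a subsequence along which orthonormal eigenbases of $G_n$ converge. This gives rotations $R_n\to I$ with
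\[
R_nGR_n^T\leq(1+o(1))G_n,\qquad\tau\leq(1+o(1))\tau_n .
\]
Put the origin in $\Omega$, fix $\rho<1$, and let $T_n=\rho R_n$. By convexity and boundedness, $T_n\Omega\subset\Omega$ for large $n$.

Let $f_n$ be within $1/n$ of the infimum at $(\tau_n,G_n)$. We use $f_n\circ T_n$ as a competitor at $(\tau,G)$. A change of variables bounds its penalty by $(1+o(1))\rho^{-d}$ times the penalty of $f_n$. Its loss satisfies
\[
\norm{F-f_n\circ T_n}_\E\leq\norm{F-F\circ T_n}_\E+\Big(\rho^{-d}\sup_{x\in\Omega}\frac{p(x)}{p(T_nx)}\Big)^{1/2}\norm{F-f_n}_\E .
\]
Let $n\to\infty$ and then $\rho\to1$. The action of $GL(d)$ on $L^2(V)$ is continuous, and $\log p$ is uniformly continuous on $\Omega$. Hence $\cE(\tau,G)\leq\liminf\cE(\tau_n,G_n)$.
\end{proof}

\begin{prop}\label{prop:crit}
Suppose that the design is regular and $\epsilon<\epsilon_*$. Along any sequence of critical points in $Sym^2_+$ with $\lambda\to0$ and $\cE\leq2\epsilon$, we have $\tau+\norm G\to0$.
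\end{prop}

\begin{proof}
The parameters are bounded by Lemma \ref{lem:apriori}(1), so we may assume that they converge. By (\ref{eq:param}), either $\tau\to0$ or $g_1\to0$. Let $i=0$ or $i=1$ accordingly, and let $(\tau',G')$ be obtained by setting this parameter to zero.

Since $s>1$, we have $x^s-(x-y)^s\geq yx^{s-1}$ for $0\leq y\leq x$. Using the minimizer at $(\tau,G)$ as a competitor at $(\tau',G')$, we obtain
\[
\Pi_i\leq\cE(\tau,G)-\cE(\tau',G').
\]
The right side tends to zero by Lemma \ref{lem:cont}. Equipartition gives $\Pi\to0$, and Lemma \ref{lem:apriori}(2) applies.
\end{proof}

\subsection{The limiting landscape}

On the hypersurface (\ref{eq:param}), the definitions of $t_\lambda$ and $\mu_\lambda$ give the exact identity
\begin{equation}\label{eq:L}
M=N\mu_\lambda\,\cL(t_\lambda^{-1}\Sigma),\qquad
\cL(\Sigma')=(\det\Sigma')^{\frac12}+\frac{sd}{2\beta\gamma}(\det\Sigma')^{\frac\beta{2s}}\frac{\cA(\Sigma')}{\cA(S_*)} .
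\end{equation}
The function $\cL$ does not depend on $\lambda$. Distances and gradients below refer to the invariant metric, for which $\Sigma\mapsto t_\lambda^{-1}\Sigma$ is an isometry.

\begin{lem}\label{lem:L}
The function $\cL$ is proper on $Sym^2_+$. Its unique minimizer is $S_*$, where its Hessian is positive definite. For each $r>0$ there is $c(r)>0$ such that $|\nabla\log\cL|\geq c(r)$ at all points at distance at least $r$ from $S_*$.
\end{lem}

\begin{proof}
For $y\in\R$ and $S\in\cM$,
\[
\cL(e^yS)=e^{yd/2}+\frac{sd}{2\beta\gamma}e^{-\beta\gamma y/s}\frac{\cA(S)}{\cA(S_*)} .
\]
By Lemma \ref{lem:lewis} this is proper and is minimized only at $(0,S_*)$. The Hessian there is block diagonal, with positive definite blocks.

Both summands of $\cL$ are log-convex along geodesics, because $\log\det$ is affine along them. So $\log\cL$ is geodesically convex. At distance at least $r$ from $S_*$, its radial derivative is therefore at least $r^{-1}\min\log(\cL/\cL(S_*))$, where the minimum is over the sphere of radius $r$. This number is positive.
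\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: compactness.} Let $0<\epsilon<\epsilon_*$. If $\Sigma$ is degenerate, then $F_\Sigma$ is constant along a null vector, so $F_\Sigma\in\cP$ and $\cJ\geq\cJ_0+\epsilon_*$. Thus $\cU_\lambda\subset Sym^2_+$. On $\cU_\lambda$, the parameters $\tau$ and $G$ are bounded above by Lemma \ref{lem:apriori}(1). For fixed $\lambda$ they are then bounded below by (\ref{eq:param}). So $\cU_\lambda$ is compact.

Let $K\subset Sym^2_+$ be compact. On both $K$ and $t_\lambda K$ we have $\tau+\norm G\to0$ uniformly as $\lambda\to0$. By Theorem \ref{thm:asymp}, both sets lie in $\cU_\lambda$ for small $\lambda$. In particular a global minimizer exists, and it is a critical point in $\cU_\lambda$.

\emph{Step 2: local convexity.} Along the geodesic $\Sigma^{1/2}e^{tH}\Sigma^{1/2}$, with $\lambda$ fixed, the coordinates of Theorem \ref{thm:asymp} are
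\[
1+z=e^{t\tr H/2s},\qquad I+Z=e^{t\tr H/2s}e^{-tH}.
\]
These expressions do not involve $\Sigma$ or $\lambda$. Hence the gradient and the Hessian of $\log(\cE/M)$ tend to zero uniformly as $\tau+\norm G\to0$. In particular, as functions of $\Sigma'=t_\lambda^{-1}\Sigma$,
\begin{equation}\label{eq:C2}
\cE/(N\mu_\lambda)\to\cL\quad\text{in }C^2_{loc}(Sym^2_+).
\end{equation}
Fix a closed Euclidean ball $K_0\subset Sym^2_+$ about $S_*$ on which the Euclidean Hessian of $\cL$ is positive definite. For small $\lambda$, the same holds for $\cJ(\cdot\,;\lambda)$ on $t_\lambda K_0$. So this ball contains at most one critical point, and any such point is a non-degenerate local minimum.

\emph{Step 3: exclusion of other critical points.} Choose $r$ such that $K_0$ contains the geodesic ball of radius $r$ about $S_*$. Choose $\delta_0$ such that $\tau+\norm G\leq\delta_0$ implies $|\nabla\log(\cE/M)|<c(r)$. By Lemma \ref{lem:L}, every critical point with $\tau+\norm G\leq\delta_0$ lies in $t_\lambda K_0$.

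For a general design, Lemma \ref{lem:apriori} provides $\epsilon>0$, independent of $\lambda$, such that $\tau+\norm G\leq\delta_0$ on all of $\cU_\lambda$. For a regular design and any $\epsilon<\epsilon_*$, Proposition \ref{prop:crit} gives this bound at all critical points in $\cU_\lambda$, once $\lambda$ is small. This proves item 1.

\emph{Step 4: conclusion.} Item 2 follows from (\ref{eq:C2}), since $t_\lambda^{-1}\Sigma_\lambda\in K_0$ and $S_*$ is the unique minimizer of $\cL$. A gradient flow started in $\cU_\lambda$ stays in this compact set, and its limit points are critical. It therefore converges to $\Sigma_\lambda$. The convergence is exponential because the Hessian is positive definite.
\end{proof}

\subsection{Noise variables}

Assumption (A3) says that all the variables matter. Independent Gaussian variables can be added by the averaging argument used in \cite{CLLR,LR2,RLJ}.

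\begin{cor}\label{cor:noise}
Let $\epsilon$ and $\lambda$ be as in Theorem \ref{thm:main}. Let $X'$ be a non-degenerate Gaussian vector of any dimension, independent of $(X,Y)$. Consider kernel learning with input $(X,X')$ and the same $\gamma$. Its only vacuum of energy at most $\cJ_0+\epsilon$ is $\Sigma_\lambda\oplus0$, and this is the global minimizer.
\end{cor}

\begin{proof}
Write $U=(U_1,U_2)$, and let $f$ minimize $I(\cdot,U,\lambda)$. For $0\leq c<1$, the vector $X'$ has the law of $cX'+X''$, for an independent non-degenerate Gaussian $X''$. By translation invariance of the norm,
\[
I(f,U,\lambda)=\E_{X''}\,I\big(f(\cdot+U_2X''),(U_1,cU_2),\lambda\big)\geq\min_gI\big(g,(U_1,cU_2),\lambda\big).
\]
Suppose that $U_2\neq0$ and that equality holds. By uniqueness of the minimizer, almost all these translates of $f$ coincide. Then $f$ has a nonzero period, so $f=0$, and the energy is at least $\cJ_0+\epsilon_*$.

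Letting $c\to1$, we see that a vacuum of energy at most $\cJ_0+\epsilon$ has $U_2=0$. Since $\mathcal K$ is independent of the dimension, the energy of $\Sigma\oplus0$ is $\cJ(\Sigma;\lambda)$, and Theorem \ref{thm:main} gives $\Sigma=\Sigma_\lambda$. The case $c=0$ shows that $\Sigma_\lambda\oplus0$ is a global minimizer.
\end{proof}

\subsection{Discussions}

\begin{enumerate}
\item The shape $S_*$ depends only on the singularities and on the density along them. Adding a function in $C_c^\infty$ to $F$ can change $N$, and hence the scale $t_\lambda$, but it does not change the shape.

\item The limiting Hessian has bounds that do not involve the data, apart from $\beta$. By (\ref{eq:hess}), the eigenvalues of the Hessian of $\cL|_\cM$ at $S_*$ lie between $\frac s{2\gamma}\min(1,\beta)$ and $\frac s{2\gamma}\max(1,\beta)$. For classification, the condition number in the shape directions is at most two.

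\item The multiple vacua of \cite[Section 7.3]{LR} arise when $\lambda$ is fixed and the scales of the data separate. Here the data are fixed and $\lambda\to0$. Uniqueness appears once the ridge is small enough for a single kernel to resolve all the scales.
\end{enumerate}

\section{Average gradient outer products}\label{sect:agop}

In this section the design is regular. Choose any scale $t=t(\lambda)\in[1,t_\lambda]$. The population recursive feature machine, normalized by the determinant, iterates the map
\[
R_\lambda(S)=\big[\AGOP(tS;\lambda)\big],\qquad S\in\cM .
\]
Let $\sigma^+$ be the marginal of $p^{1+(1-\beta)/s}dm$ on $\mathbb S$. It differs from $\sigma$ by the weight $p^{1/s}$, so it also satisfies (A3). Let $S_+$ be the minimizer of $\int S^{-1}(\theta)^\beta d\sigma^+$ on $\cM$.

We use Hilbert's metric on $\cM$. The distance $d_H(S,S')$ is the logarithm of the ratio of the largest to the smallest eigenvalue of $S^{-1}S'$. It is the length metric of a continuous Finsler norm, the curves $S^{1/2}e^{tH}S^{1/2}$ are shortest paths, and closed balls are compact.

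\begin{thm}\label{thm:agop}
Let $\Lambda=\log(\sup_\Omega p/\inf_\Omega p)$.
\begin{enumerate}
\item Suppose that $\beta<1$. Fix $q\in(1-\beta,1)$ and a closed $d_H$-ball about $S_+$, of any positive radius. For small $\lambda$, the map $R_\lambda$ is a $q$-contraction of this ball into itself. Its fixed point tends to $S_+$ as $\lambda\to0$.
\item Suppose that $\beta<1$. Then
\[
\lim_{\lambda\to0}d_H\big([\Sigma_\lambda],[\AGOP(\Sigma_\lambda;\lambda)]\big)\leq\frac\Lambda s,\qquad d_H(S_*,S_+)\leq\frac\Lambda{\beta s}.
\]
In particular, for uniform inputs the vacuum asymptotically satisfies the neural feature ansatz, and $S_+=S_*$.
\item Suppose that $\beta>1$. Then $\AGOP(\Sigma_\lambda;\lambda)$, and $\AGOP(tS;\lambda)$ for each fixed $S$, converge to $\E[\nabla F(X)\otimes\nabla F(X)]$.
\end{enumerate}
\end{thm}

\subsection{The gradient of the fitted function}

\begin{lem}\label{lem:interp}
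For $0<h\leq1$ and $e\in H^s(V)$,
\[
h^2\int_\Omega|\nabla e|^2dx+h^d\sup_\Omega|e|^2\leq C\big(\norm e_\E^2+h^{2s}\norm{|D|^se}^2\big).
\]
\end{lem}

\begin{proof}
Split $e=e_1+e_2$, where $\hat e_1$ is the restriction of $\hat e$ to $|\xi|\leq1/h$. Since $k\geq s>d/2\geq1$, Plancherel and Cauchy-Schwarz give
\[
\norm{e_2}+h\norm{\nabla e_2}+h^{d/2}\norm{e_2}_{L^\infty}+h^k\norm{\nabla^ke_1}\leq Ch^s\norm{|D|^se}.
\]
On a bounded Lipschitz domain, the integer order interpolation inequalities \cite[Chapter 5]{AF} give
\[
h\norm{\nabla e_1}_{L^2(\Omega)}+h^{d/2}\sup_\Omega|e_1|\leq C\big(\norm{e_1}_{L^2(\Omega)}+h^k\norm{\nabla^ke_1}_{L^2(\Omega)}\big).
\]
Combine the two estimates, using that $p$ is bounded below on $\Omega$.
\end{proof}

\begin{prop}\label{prop:agop}
In the setting (\ref{eq:seq}), suppose that $G_0$ is positive definite and $\tau^s=O(h^{2\beta})$. If $\beta<1$, then
\[
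h^{2-2\beta}\AGOP\to\kappa'\int G_0(\theta)^{\beta-1}\theta\otimes\theta\,d\sigma^+,\qquad\kappa'=\int_0^\infty\frac{r^{1-2\beta}\,dr}{(1+r^{2s})^2},
\]
and the first derivatives in $G_h$, at fixed $\tau$ and $h$, converge to those of the limit. If $\beta>1$, then $\AGOP\to\E[\nabla F\otimes\nabla F]$.
\end{prop}

\begin{proof}
Here $\varrho=O(h^\beta)$, and Lemma \ref{lem:interp} gives $h\norm{\nabla e}_\E\leq C\norm e_*$.

Let $\beta<1$. By Lemmas \ref{lem:upper} and \ref{lem:lower}, the test function (\ref{eq:test}) satisfies $\norm{f^\delta-f}_*^2\leq(\omega(\delta)+o(1))\varrho^2$. Hence
\[
h^{1-\beta}\norm{\nabla(f^\delta-f)}_\E\leq C\omega(\delta)^{1/2}+o(1).
\]
For a unit vector $v$, (\ref{eq:tails}) and Lemma \ref{lem:calc}(2) give, in $L^2$,
\[
h^{1-\beta}\partial_vf^\delta=(i(v\cdot\xi)b)^h+O(\delta^{1-\beta})+o(1).
\]
Apply Lemma \ref{lem:calc}(1) and (\ref{eq:b}), and let $\delta\to0$. We obtain
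\[
h^{2-2\beta}\norm{\partial_vf}_\E^2\to\int\frac{p^3(v\cdot\xi)^2}{(p+Q)^2}\,d\nu=\kappa'\int G_0(\theta)^{\beta-1}(v\cdot\theta)^2d\sigma^+ .
\]
The last equality is integration in $r$.

For the derivatives, consider $h^{2-2\beta}\int p\,\nabla f_{0,Z}\otimes\nabla f_{0,Z}\,dx$, with no complex conjugation. It is holomorphic on $\norm Z<\rho_0$, and it is uniformly bounded by Lemmas \ref{lem:holo} and \ref{lem:interp}. We have just computed its limit for real $Z$. Montel's theorem and the identity theorem give convergence of the derivatives.

Now let $\beta>1$. By (\ref{eq:tails}), $F\in H^1(V)$, and the competitor $\phi(hD)F$ has energy $O(h^{2\beta})$. So $\norm{\nabla(\phi(hD)F-f)}_\E=O(h^{\beta-1})$, and $\nabla f\to\nabla F$ in $L^2(p\,dx)$.
\end{proof}

\subsection{Contraction}

\begin{proof}[Proof of Theorem \ref{thm:agop}]
For $\Sigma=tS$ with $S\in\cM$, the parameter $\tau$ is independent of $S$, and $G=h^2S^{-1}$ with $h^2=\tau/t$. The ratio $\tau^s/h^{2\beta}$ increases with $t$, and at $t=t_\lambda$ it is independent of $\lambda$. So Proposition \ref{prop:agop} applies along every convergent sequence of shapes. By Theorem \ref{thm:main}, it also applies to $\Sigma_\lambda$. This proves item 3.

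For $\beta<1$, the proposition shows that $R_\lambda\to R_0$ in $C^1_{loc}(\cM)$, where
\[
R_0(S)=\Big[\int S^{-1}(\theta)^{\beta-1}\theta\otimes\theta\,d\sigma^+\Big].
\]
As in \cite{CP}, the integral is order preserving and homogeneous of degree $1-\beta$ in $S$. So $R_0$ is $(1-\beta)$-Lipschitz for $d_H$. It fixes $S_+$, by (\ref{eq:lewis}) applied to $\sigma^+$.

Let the given ball have radius $r$. For small $\lambda$, uniform convergence shows that $R_\lambda$ maps it into itself. By $C^1$ convergence, the differential of $R_\lambda$ has Finsler norm at most $q$ on the ball of radius $2r$. This larger ball contains a shortest path between any two points of the smaller one, so $R_\lambda$ is a $q$-contraction. Its fixed point is within $d_H(R_\lambda(S_+),S_+)/(1-q)$ of $S_+$, and this tends to zero. Item 1 follows.

Finally, $[\AGOP(\Sigma_\lambda;\lambda)]\to R_0(S_*)$. We have
\[
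(\inf\nolimits_\Omega p)^{1/s}\sigma\leq\sigma^+\leq(\sup\nolimits_\Omega p)^{1/s}\sigma,
\]
so (\ref{eq:lewis}) gives $d_H(S_*,R_0(S_*))\leq\Lambda/s$. By the triangle inequality,
\[
d_H(S_*,S_+)\leq\Lambda/s+(1-\beta)\,d_H(S_*,S_+),
\]
which proves item 2.
\end{proof}

\subsection{Discussions}

For classification, the limiting iteration at least halves the distance to its fixed point at each step. The next two examples show that exact agreement with kernel learning can fail when the inputs are not uniform, or when $\beta>1$. In both, $\Omega=(-1,1)^2$ and we use Example \ref{eg:basis}.

\begin{eg}\label{eg:nonuniform}
Let $F=1_{x_1>0}+1_{x_2>0}$ and $p=\frac14(1+\frac{x_1}2)$ on $\Omega$. For $\sigma$, the ratio $c_2/c_1$ is the mean of $(1+\frac x2)^{1-1/(2s)}$ over $(-1,1)$. For $\sigma^+$, it is the mean of $(1+\frac x2)^{1+1/(2s)}$. By Jensen's inequality, the first is less than one and the second is greater than one. So $S_*\neq S_+$.
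\end{eg}

\begin{eg}\label{eg:kink}
Let $X$ be uniform, $s>3/2$, and $F=|x_1|+|x_2|+cx_1$ on $\Omega$. Then $S_*=I$, while the AGOP tends to $\operatorname{diag}(1+c^2,1)$. For $c\neq0$, no positive power of the AGOP is asymptotically proportional to the vacuum.
\end{eg}

The reason for the threshold $\beta=1$ is visible in Proposition \ref{prop:agop}. Below it, the squared gradient of the fit concentrates in the thin layer around the singularities, and this layer also determines the optimal shape. Above it, the gradient is dominated by the bulk.

\section{Statistical optimality of the learned shape}\label{sect:stat}

Let $(X_i,Y_i)_1^n$ be independent copies of $(X,Y)$. Replacing $\E$ by the empirical mean $\E_n$ defines the objective $\cJ_n$ and the fitted function $F_{\Sigma,n}$.

\subsection{Test error}

\begin{thm}\label{thm:risk}
Suppose that the design is regular and $\operatorname{Var}(Y|X)=\varsigma^2$ is a positive constant. Fix $t,\ell>0$, and let $S_n\to S$ be a deterministic sequence in $\cM$. Use the inner product $tS_n$ and the ridge $\lambda_n=\ell\,t^\gamma n^{-2s/(2\beta+d)}$. Then, in probability,
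\[
n^{\frac{2\beta}{2\beta+d}}\,\E\big[\norm{F_{tS_n,n}-F}_\E^2\,\big|\,X_1,\ldots,X_n\big]\to C_1\ell^{\beta/s}\cA(S)+C_2\ell^{-d/2s}.
\]
The constants $C_1,C_2>0$ do not depend on $t$, $\ell$ or $S$. In particular, for every $t$ and $\ell$, the limit is minimized exactly at $S=S_*$.
\end{thm}

\begin{proof}
Here $G=h^2S_n^{-1}$ and $\tau=th^2$, where $h^{2s}=c_0\ell\,n^{-2s/(2\beta+d)}$.

\emph{Step 1: population bias.} By the first variation formula, $s\Pi$ is the derivative of $u\mapsto\cE(u\tau,uG)$ at $u=1$. Since $\tau^s=o(h^{2\beta})$, Theorem \ref{thm:asymp} gives $\cE\sim\kappa h^{2\beta}\cA(S)$ and $s\Pi\sim\beta\cE$. Hence
\[
\norm{F-f}_\E^2=\cE-\Pi\sim(1-\beta/s)\,\kappa\,h^{2\beta}\cA(S).
\]

\emph{Step 2: effective dimension.} Work in the reproducing kernel Hilbert space of the kernel $\mathcal K(tS_n(x-x'))$, with kernel sections $K_x$. Let $T=\E[K_X\otimes K_X]$ and $B=T(T+\lambda_n)^{-1}$.

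For a fixed shape $S$, Widom's theorem \cite{Widom} says that as $u\to0$, the number of eigenvalues of $T$ above $u$ is asymptotic to
\[
(2\pi)^{-d}\operatorname{vol}\big\{(x,\xi):p(x)\,c_0^{-1}t^{-d/2}(1+t^{-1}S^{-1}(\xi))^{-s}>u\big\}\sim c\,(t^\gamma/u)^{d/2s}.
\]
The constant $c$ is independent of $t$ and $S$, because $\det S=1$. By the min-max principle, replacing $S$ with $S_n$ changes all eigenvalues by a uniform factor $1+o(1)$. Thus $\tr B=O(h^{-d})$ and $\tr B^2\sim c'h^{-d}$, with $c'>0$ independent of $t$, $\ell$ and $S$.

\emph{Step 3: sampling error.} Put $\zeta_x=(T+\lambda_n)^{-1/2}K_x$. By Lemma \ref{lem:interp}, for $x\in\Omega$ its squared Hilbert norm is
\[
\sup_e\frac{|e(x)|^2}{\norm e_*^2}\leq Ch^{-d}.
\]
Let $\Xi=(\E_n-\E)[\zeta_X\otimes\zeta_X]$. The operator Bernstein inequality with intrinsic dimension \cite{Minsker} gives $\norm\Xi^2=O_P(\log n/(nh^d))=o_P(1)$. Subtracting the two Euler-Lagrange equations yields
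\begin{multline*}
(T+\lambda_n)^{1/2}(F_{tS_n,n}-f)\\
=(I+\Xi)^{-1}\Big((\E_n-\E)\big[(F-f)(X)\zeta_X\big]+\E_n\big[(Y-F(X))\zeta_X\big]\Big).
\end{multline*}
The first term in parentheses has mean squared norm at most $Ch^{2\beta}/(nh^d)=o(h^{2\beta})$. The conditional squared bias is therefore asymptotic to the population bias of Step 1. Given the inputs, the second term has mean zero and covariance $n^{-1}\varsigma^2(B+\Xi)$. So the conditional variance is
\[
\frac{\varsigma^2}n\tr\big(B(I+\Xi)^{-1}(B+\Xi)(I+\Xi)^{-1}\big)=\frac{\varsigma^2}n\big(\tr B^2+o_P(\tr B)\big).
\]
Adding the squared bias and the variance proves the theorem.
\end{proof}

\subsection{Learning the shape from a sample}

\begin{thm}\label{thm:empirical}
Assume (A1)--(A3), and suppose that $Y$ is bounded. Let $\lambda_n=n^{-a}$ with $0<a<1/(2+2\alpha)$. Let $\hat\Sigma_n$ minimize $\cJ_n(\cdot\,;\lambda_n)$ over all of $Sym^2_{\geq0}$, up to an error $1/n$. Then $t_{\lambda_n}^{-1}\hat\Sigma_n\to S_*$ in probability.
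\end{thm}

\begin{proof}
We claim that
\begin{equation}\label{eq:unif}
\sup_\Sigma|\cJ_n(\Sigma;\lambda_n)-\cJ(\Sigma;\lambda_n)|=O_P\big(\lambda_n^{-1}\sqrt{\log n/n}\big).
\end{equation}
Let $K_x$ now denote the kernel sections in $\cH$. All population and empirical minimizers satisfy $\norm f_\cH^2\leq C/\lambda_n$. Expanding the square in $I$, we see that it suffices to bound the suprema over $U$ of
\[
\norm{(\E_n-\E)[YK_{UX}]}_\cH^2\qquad\text{and}\qquad\norm{(\E_n-\E)[K_{UX}\otimes K_{UX}]}_{HS}^2
\]
by $C\log n/n$ in expectation. By symmetrization, each expected supremum is at most
\[
\frac4{n^2}\,\E\sup_\Sigma\sum_{i,j}\varepsilon_i\varepsilon_j\,w_iw_j\,\varphi\big(\Sigma(X_i-X_j)\big).
\]
Here the $\varepsilon_i$ are independent random signs, and $(w_i,\varphi)$ is $(Y_i,\mathcal K)$ or $(1,\mathcal K^2)$.

The function $\varphi$ decreases from one to zero, so it is an average of indicators of intervals $[0,r]$. Absorbing $r$ into $\Sigma$, we may replace $\varphi$ by $1_{[0,1]}$. The conditions $\Sigma(X_i-X_j)\leq1$ are affine in $\Sigma$, so for a given sample they produce at most $n^{Cd^2}$ distinct matrices. Each resulting quadratic form in the signs has trace and Frobenius norm $O(n)$. By the Hanson-Wright inequality \cite{RV}, it exceeds $Cn(1+u)$ with probability at most $2e^{-u}$. A union bound shows that the expected maximum is $O(n\log n)$, which proves (\ref{eq:unif}).

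By the choice of $a$, the error in (\ref{eq:unif}) is $o_P(\mu_{\lambda_n})$. So $\hat\Sigma_n$ minimizes $\cJ$ up to $o_P(\mu_{\lambda_n})$. With probability tending to one it lies in $\cU_{\lambda_n}$, and its parameters satisfy $\tau+\norm G\to0$ in probability, by Lemma \ref{lem:apriori}. Theorem \ref{thm:asymp} and (\ref{eq:L}) give $\cL(t_{\lambda_n}^{-1}\hat\Sigma_n)\to\cL(S_*)$. The conclusion follows because $\cL$ is proper and has a unique minimizer.
\end{proof}

\subsection{Discussions}

\begin{enumerate}
\item Under the hypotheses of both theorems, one can learn the shape from a diverging number $o(n)$ of the observations, and fit the regression on the others. Conditioning on the first part shows that this attains the limit in Theorem \ref{thm:risk} with $S=S_*$. So kernel learning attains the smallest leading constant among all shapes. The limiting shape of the AGOP iteration is also optimal for $\beta<1$ and uniform inputs. It is strictly suboptimal in Examples \ref{eg:nonuniform} and \ref{eg:kink}.

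\item The results have limitations. The distribution of $(X,Y)$ is fixed, and the compactness arguments give no explicit bound on how small $\lambda$ must be. We make no claim about critical points above the level $\cJ_0+\epsilon$. We have not treated Gaussian kernels, the order $\beta=1$ in Theorem \ref{thm:agop}, or regression functions whose strongest singularities fail to span the relevant directions. In the last case we expect the eigenvalues of the vacuum to scale with different powers of $\lambda$.
\end{enumerate}

\end{document}
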